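\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathpartir,enumitem,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\imp}{\mathbin{\Rightarrow}}
\newcommand{\eqi}{\Leftrightarrow}
\newcommand{\ra}{\rightarrow}
\newcommand{\lra}{\hookrightarrow}
\newcommand{\arr}{\mathbin{\rightsquigarrow}}
\newcommand{\er}{\mathrel{\triangleright}}
\newcommand{\Type}{\mathtt{TYPE}}
\newcommand{\Kind}{\mathtt{KIND}}
\newcommand{\Set}{\mathit{Set}}
\newcommand{\El}{\mathit{El}}
\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\Prf}{\mathit{Prf}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Ku}{\mathit{Ku}}
\newcommand{\HOL}{\mathit{HOL}}
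\newcommand{\st}{\mathsf{st}}
\newcommand{\lpcm}{$\lambda\Pi$-calculus modulo theory\xspace}

\title{A Short Proof of Kuroda's Embedding for the\\ $\lambda\Pi$-Calculus Modulo Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Traversi\'e extended Kuroda's double-negation translation to theories encoded in higher-order logic in the \lpcm. He showed that it maps classical proofs to intuitionistic ones, and gave a converse under a hypothesis called the Kuroda equivalence. We give simpler proofs of both results. For the embedding, one term scheme translates fourteen of the seventeen deduction rules. For the converse, one instance of the Kuroda equivalence lets us erase any inserted double negation, which handles axioms, hypotheses and rewrite rules alike. Like the original proof, our proof of the converse applies to derivations that keep sorts, propositions and proofs apart, also in the intermediate steps of conversions. We show that the condition on conversions cannot be dropped.
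\end{abstract}

\section{Introduction}

In the \lpcm~\cite{lambdapi}, a logic is specified by typed constants and rewrite rules, and its proofs are terms. This framework underlies the language \textsc{Dedukti}, which serves to move proofs between proof assistants. When the source is classical and the target is intuitionistic, the excluded middle has to be removed on the way.

Kuroda~\cite{kuroda} does so, in first-order logic, by putting a double negation at the root of a formula and below each universal quantifier. Brown and Rizkallah~\cite{br} proved that this remains sound in simple type theory. Traversi\'e~\cite{khol} observed that the converse can fail there, and that it holds under the \emph{Kuroda equivalence}, which says that an applied predicate is classically equivalent to its translation. In~\cite{klp}, he extended the translation to theories $\T$ of the \lpcm that are encoded in higher-order logic, with two results:
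\begin{enumerate}[label=(\roman*)]
\item if $\Gamma \vdash t : A$ in $\T$, then $\Gamma^\Ku \vdash t^\Ku : A^\Ku$ in the intuitionistic theory $\T^\Ku$ \cite[Theorem~1]{klp};
\item under the Kuroda equivalence, and for derivations that do not mix sorts, propositions and proofs, a formula $A$ is provable from $\Gamma$ in $\T$ whenever $A^\Ku$ is provable from $\Gamma^\Ku$ in $\T^\Ku$ \cite[Theorem~2]{klp}.
\end{enumerate}
The logical content of (i) lies in seventeen proof terms, one per deduction rule, supplied in a separate \textsc{Dedukti} file. The proof of (ii) goes through five lemmas and a proposition. It relies on head normal forms of propositions, and on two theories intermediate between $\T^\Ku$ and $\T$.

\paragraph{Contribution.} We simplify both proofs, with one observation for each.

While proving $\bot$, one may assume double-negation elimination for finitely many propositions. Under this assumption, the translated premises of a rule give back its original premises, so the rule itself proves its translation. This yields fourteen of the seventeen terms at once, and the other three take one line each. Result (i) follows for all derivations, by the usual induction.

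Applied to a predicate \emph{variable} and to the argument $\forall$, the Kuroda equivalence says that the closed terms $\forall^\Ku$ and $\forall$ are Leibniz equal. The inserted double negations can then be erased wherever we like, even under binders. Result (ii) follows from this erasure lemma and one induction on derivations, with no normal forms and no intermediate theory. We state as explicit hypotheses the conventions on derivations that the proof in~\cite{klp} uses. One of them is presented there as costing no generality, but (ii) is false without it (Example~\ref{ex_counter}).

\paragraph{Outline of the paper.} Section~\ref{sec_hol} recalls the framework and the encoding. Section~\ref{sec_kuroda} defines the translation and proves (i) and (ii), which are Theorems~\ref{thm_embed} and~\ref{thm_back}.

\section{Higher-Order Logic in the Framework}
\label{sec_hol}

We follow the definitions and the notation of~\cite{klp}.

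\subsection{The Calculus}

Terms are given by
\[ t, u, A, B \Coloneqq c \mid x \mid s \mid \Pi x : A.~B \mid \lambda x : A.~t \mid t~u \]
where $c$ is a constant, $x$ is a variable and $s \in \{\Type, \Kind\}$. We write $A \ra B$ for a non-dependent product. A signature $\Sigma$ assigns closed types to constants, and a rewrite system $\R$ consists of rules $\ell \lra r$ with $\ell$ headed by a constant. The congruence generated by $\beta$-reduction and by the instances of these rules is written $\equiv_{\beta\R}$. Figure~\ref{fig_typing} defines the judgments $\vdash \Gamma$ and $\Gamma \vdash t : A$.

\begin{figure}[ht]
\begin{mathpar}
\inferrule*[right=Empty]{ }{\vdash \langle\rangle}

\inferrule*[right=Decl]{\vdash \Gamma \\ \Gamma \vdash A : s \\ x \notin \Gamma}{\vdash \Gamma, x : A}

\inferrule*[right=Sort]{\vdash \Gamma}{\Gamma \vdash \Type : \Kind}

\inferrule*[right=Const]{\vdash \Gamma \\ \vdash A : s \\ c : A \in \Sigma}{\Gamma \vdash c : A}

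\inferrule*[right=Var]{\vdash \Gamma \\ x : A \in \Gamma}{\Gamma \vdash x : A}

\inferrule*[right=Prod]{\Gamma \vdash A : \Type \\ \Gamma, x : A \vdash B : s}{\Gamma \vdash \Pi x : A.~B : s}

\inferrule*[right=App]{\Gamma \vdash t : \Pi x : A.~B \\ \Gamma \vdash u : A}{\Gamma \vdash t~u : B[x \leftarrow u]}

\inferrule*[right=Abs]{\Gamma \vdash A : \Type \\ \Gamma, x : A \vdash B : s \\ \Gamma, x : A \vdash t : B}{\Gamma \vdash \lambda x : A.~t : \Pi x : A.~B}

\inferrule*[right=Conv]{\Gamma \vdash t : A \\ \Gamma \vdash B : s \\ A \equiv_{\beta\R} B}{\Gamma \vdash t : B}
\end{mathpar}
\caption{The typing rules.}
\label{fig_typing}
\end{figure}

These rules make sense for any pair $(\Sigma, \R)$, and they admit weakening and substitution. The pair is a \emph{theory} when $\R$ only mentions constants of $\Sigma$, its rules preserve types, and $\beta\R$-reduction is confluent. In a theory, two types of the same term in the same context are convertible~\cite{saillard}.

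\subsection{The Encoding}

The language of higher-order logic~\cite{theoryU,klp} is given by the constants
\begin{align*}
&\Set, \Prop : \Type && \El : \Set \ra \Type && \Prf : \Prop \ra \Type \\
&o : \Set && {\arr} : \Set \ra \Set \ra \Set && \top, \bot : \Prop \\
&\neg : \Prop \ra \Prop && {\imp}, {\wedge}, {\vee}, {\eqi} : \Prop \ra \Prop \ra \Prop && \forall, \exists : Q
\end{align*}
where $Q \coloneqq \Pi a : \Set.~(\El~a \ra \Prop) \ra \Prop$. The system $\R_\HOL$ has three rules:
\[ \El~(x \arr y) \lra \El~x \ra \El~y \qquad \El~o \lra \Prop \qquad p \eqi q \lra (p \imp q) \wedge (q \imp p). \]
There are seventeen \emph{deduction constants}. We call the following fourteen \emph{regular}.
\begin{align*}
\mathsf{imp_i} &: \Pi p,q : \Prop.~(\Prf~p \ra \Prf~q) \ra \Prf~(p \imp q) \\
\mathsf{imp_e} &: \Pi p,q : \Prop.~\Prf~(p \imp q) \ra \Prf~p \ra \Prf~q \displaybreak[0]\\
\mathsf{and_i} &: \Pi p : \Prop.~\Prf~p \ra \Pi q : \Prop.~\Prf~q \ra \Prf~(p \wedge q) \\
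\mathsf{and_{e\ell}} &: \Pi p,q : \Prop.~\Prf~(p \wedge q) \ra \Prf~p \\
\mathsf{and_{er}} &: \Pi p,q : \Prop.~\Prf~(p \wedge q) \ra \Prf~q \displaybreak[0]\\
\mathsf{or_{i\ell}} &: \Pi p : \Prop.~\Prf~p \ra \Pi q : \Prop.~\Prf~(p \vee q) \\
\mathsf{or_{ir}} &: \Pi p,q : \Prop.~\Prf~q \ra \Prf~(p \vee q) \\
\mathsf{or_e} &: \Pi p,q : \Prop.~\Prf~(p \vee q) \ra \Pi r : \Prop.~(\Prf~p \ra \Prf~r) \ra (\Prf~q \ra \Prf~r) \ra \Prf~r \displaybreak[0]\\
\mathsf{neg_i} &: \Pi p : \Prop.~(\Prf~p \ra \Prf~\bot) \ra \Prf~(\neg p) \\
\mathsf{neg_e} &: \Pi p : \Prop.~\Prf~(\neg p) \ra \Prf~p \ra \Prf~\bot \displaybreak[0]\\
\mathsf{top_i} &: \Prf~\top \\
\mathsf{bot_e} &: \Prf~\bot \ra \Pi p : \Prop.~\Prf~p \displaybreak[0]\\
\mathsf{ex_i} &: \Pi a : \Set.~\Pi p : \El~a \ra \Prop.~\Pi x : \El~a.~\Prf~(p~x) \ra \Prf~(\exists~a~p) \\
\mathsf{ex_e} &: \Pi a : \Set.~\Pi p : \El~a \ra \Prop.~\Prf~(\exists~a~p) \ra {} \\
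&\qquad \Pi r : \Prop.~(\Pi x : \El~a.~\Prf~(p~x) \ra \Prf~r) \ra \Prf~r
\end{align*}
The other three are:
\begin{align*}
\mathsf{all_i} &: \Pi a : \Set.~\Pi p : \El~a \ra \Prop.~(\Pi x : \El~a.~\Prf~(p~x)) \ra \Prf~(\forall~a~p) \\
\mathsf{all_e} &: \Pi a : \Set.~\Pi p : \El~a \ra \Prop.~\Prf~(\forall~a~p) \ra \Pi x : \El~a.~\Prf~(p~x) \\
\mathsf{pem} &: \Pi p : \Prop.~\Prf~(p \vee \neg p)
\end{align*}
The classical signature $\Sigma_\HOL^c$ contains all the constants above. The intuitionistic signature $\Sigma_\HOL^i$ omits $\mathsf{pem}$.

\subsection{Encoded Theories and Stratified Derivations}

Five disjoint grammars separate the levels of higher-order logic. Here $D$ ranges over $\kappa_1 \cup \kappa_2$.
\begin{align*}
\kappa_1 &\Coloneqq \Set \mid \kappa_1 \ra \kappa_1 & \kappa_4 &\Coloneqq \Type \mid \Pi x : D.~\kappa_4 \\
\kappa_2 &\Coloneqq \Prop \mid \El~a \mid \Pi x : D.~\kappa_2 & \kappa_5 &\Coloneqq \Kind \\
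\kappa_3 &\Coloneqq \Prf~P \mid \kappa_3 \ra \kappa_3 \mid \Pi x : D.~\kappa_3
\end{align*}
The members of $\kappa_3$ are \emph{formulas}, and their constituents $\Prf~P$ are \emph{atoms}. A \emph{$\kappa_i$-symbol} is a variable or a constant whose declared type is in $\kappa_i$. For instance, $\forall$ is a $\kappa_2$-symbol and the deduction constants are $\kappa_3$-symbols.

\begin{definition}[Encoded theory]
A classical theory encoded in higher-order logic is a theory $\T = (\Sigma_\HOL^c \cup \Sigma_\T, \R_\HOL \cup \R_\T)$ in which both unions are disjoint, the types declared in $\Sigma_\T$ are well formed and belong to the grammars, and no rule of $\R_\T$ has the bare constant $\Prf$ or $\forall$ as its left-hand side.
\end{definition}

We fix such a theory $\T$. The rest of this subsection is needed only for the converse. By the \emph{types of a derivation}, we mean the types of its judgments and of the variables declared in its contexts.

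\begin{definition}[Stratified derivation]
\label{def_strat}
A derivation is stratified when:
\begin{enumerate}[label=\textup{(S\arabic*)}]
\item each of its types belongs to one of the grammars;
\item its types contain no $\kappa_3$-symbol, and those that are not formulas contain neither $\Prf$ nor a $\kappa_2$-symbol;
\item each use of \textsc{Conv} relates two types of the same grammar, either by $\beta$ and $\R_\HOL$ alone, or by one step of a user-defined rule, in either direction.
\end{enumerate}
\end{definition}

These are the working conventions of~\cite{klp}. Condition (S1) is the $\kappa$-property, to which Section~2.3 of that paper restricts all derivations. Condition (S2) spells out that sorts, propositions and proofs are not mixed, as is used there after Proposition~1 and in the proof of Theorem~2. Condition (S3) is assumed there in the \textsc{Conv} case of Lemma~8.

A judgment whose type is a formula is a \emph{proof judgment}. All the others, including $\vdash \Gamma$, are \emph{syntactic}. We record what can be read off the typing rules.

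\begin{lemma}
\label{lem_strat}
Within stratified derivations:
\begin{enumerate}[label=\textup{(\alph*)}]
\item the premises of a syntactic judgment are syntactic;
\item in a well-formed formula, $\Prf$ occurs only at the head of the atoms;
\item a syntactic judgment $\Gamma, x : B \vdash t : A$, with $B \in \kappa_2 \cup \kappa_3$ and $x$ not free in $t$, gives $\Gamma \vdash t : A$;
\item a proof judgment $\Gamma \vdash t : A$ gives $\Gamma \vdash A : \Type$.
\end{enumerate}
\end{lemma}

\begin{proof}
A product is in the same grammar as its codomain, and its domain is in $\kappa_1 \cup \kappa_2$ unless the product is a formula. With (S3), this gives (a). It also shows that a term with a type in $\kappa_1$ is built from $\kappa_1$-symbols, and a term with a type in $\kappa_2$ from $\kappa_1$- and $\kappa_2$-symbols, by application and by abstraction over types in $\kappa_1 \cup \kappa_2$. The argument of an atom is such a term, so (S2) gives (b). The same description shows that substituting such a term for a variable of its type preserves stratification. For (c), $x$ occurs in the type of no judgment, by (a) and (S2), so its declaration is never used. Item (d) is the usual induction, by weakening for \textsc{Var} and \textsc{Const}, and by substitution or (c) for \textsc{App}.
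\end{proof}

\section{Kuroda's Translation and Its Converse}
\label{sec_kuroda}

\subsection{Translating Terms and Theories}

The translation replaces some constants by closed terms and changes nothing else.

\begin{definition}[Translation of terms]
The term $t^\Ku$ is obtained from $t$ by replacing $\Prf$ and $\forall$ with
\begin{align*}
\Prf^\Ku &\coloneqq \lambda p : \Prop.~\Prf~(\neg\neg p), \\
\forall^\Ku &\coloneqq \lambda a : \Set.~\lambda p : \El~a \ra \Prop.~\forall~a~(\lambda z : \El~a.~\neg\neg (p~z)),
\end{align*}
and each deduction constant $c$ with the term $c^i$ of Proposition~\ref{prop_rules}.
\end{definition}

There is no circularity, as the type of a deduction constant contains no deduction constant.

\begin{proposition}
\label{prop_rules}
For each deduction constant $c : A$, there is a term $c^i$ such that $\vdash c^i : A^\Ku$ in $(\Sigma_\HOL^i, \R_\HOL)$.
\end{proposition}

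\begin{proof}
We work up to $\beta$-conversion of types and omit evident annotations. We abbreviate $\mathsf{neg_i}~P~(\lambda x : \Prf~P.~t)$ by $[x : P]\,t$, and $\mathsf{neg_e}~P~u~v$ by $u \cdot v$. If $v$ proves $P$, then $\eta(v) \coloneqq [k : \neg P]\,k \cdot v$ proves $\neg\neg P$.

Let $S_P \coloneqq \Prf~(\neg\neg P) \ra \Prf~P$. A hypothesis $S_P$ can be discharged from a proof of $\bot$: for $f : S_P \ra \Prf~\bot$, the term
\[ \st_P(f) \coloneqq f~\bigl(\lambda h.~\mathsf{bot_e}~(h \cdot [x : P]\,f~(\lambda h'.~x))~P\bigr) \]
has type $\Prf~\bot$.

A regular constant $c$ takes parameters and premises $H_1, \ldots, H_n$, and concludes $\Prf~C$. Its type does not contain $\forall$. Each $H_j$ has one of the three shapes below, where $P_j$ depends on the parameters only. From $h_j : H_j^\Ku$ and $s_j : S_{P_j}$, we recover a term $h_j'$ of type $H_j$:
\[
\begin{array}{l@{\qquad}l}
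H_j & h_j' \\ \hline
\Prf~P_j & s_j~h_j \\
\Prf~R \ra \Prf~P_j & \lambda y.~s_j~(h_j~\eta(y)) \\
\Pi x : \El~a.~\Prf~R \ra \Prf~P_j & \lambda x.~\lambda y.~s_j~(h_j~x~\eta(y))
\end{array}
\]
Let $\vec v$ list the parameters and the variables $h_j$ in the order in which $c$ expects them, and let $\vec v\,'$ be the same list with $h_j'$ for $h_j$. We take
\[ c^i \coloneqq \lambda \vec v.~[k : \neg C]\,\st_{P_1}\bigl(\lambda s_1.~\cdots~\st_{P_n}(\lambda s_n.~k \cdot (c~\vec v\,')) \cdots\bigr). \]
For the three remaining constants, with $\bar p \coloneqq \lambda z : \El~a.~\neg\neg (p~z)$, we take
\begin{align*}
\mathsf{all_i}^i &\coloneqq \lambda a, p, h.~\eta(\mathsf{all_i}~a~\bar p~h), \\
\mathsf{all_e}^i &\coloneqq \lambda a, p, h, x.~[k : \neg (p~x)]\,h \cdot \bigl([y : \forall~a~\bar p]\,(\mathsf{all_e}~a~\bar p~y~x) \cdot k\bigr), \\
\mathsf{pem}^i &\coloneqq \lambda p.~[k : \neg (p \vee \neg p)]\,k \cdot \bigl(\mathsf{or_{ir}}~p~(\neg p)~([x : p]\,k \cdot (\mathsf{or_{i\ell}}~p~x~(\neg p)))\bigr). \qedhere
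\end{align*}
\end{proof}

\begin{example}[Introduction of implication]
The scheme gives
\[ \mathsf{imp_i}^i = \lambda p, q, h.~[k : \neg (p \imp q)]\,\st_q\bigl(\lambda s.~k \cdot (\mathsf{imp_i}~p~q~(\lambda y.~s~(h~\eta(y))))\bigr). \]
\end{example}

Contexts, signatures and substitutions are translated componentwise. When a term is headed by $\Prf^\Ku$ or $\forall^\Ku$, the operation $\lfloor\cdot\rfloor$ contracts the redexes that this head forms with its arguments. It leaves other terms unchanged. For instance, $\lfloor \forall^\Ku~a~p \rfloor = \forall~a~(\lambda z : \El~a.~\neg\neg (p~z))$.

\begin{definition}[Translation of theories]
We set $\T^\Ku \coloneqq (\Sigma_\HOL^i \cup \Sigma_\T^\Ku, \R_\HOL \cup \R_\T^\Ku)$, where $\R_\T^\Ku$ consists of the rules $\lfloor \ell^\Ku \rfloor \lra r^\Ku$ for $\ell \lra r \in \R_\T$.
\end{definition}

Neither of the two proofs below needs $\T^\Ku$ to be confluent.

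\subsection{From Classical to Intuitionistic Proofs}

\begin{theorem}[Embedding]
\label{thm_embed}
Let $\T$ be a classical theory encoded in higher-order logic. If $\vdash \Gamma$ in $\T$, then $\vdash \Gamma^\Ku$ in $\T^\Ku$. If $\Gamma \vdash t : A$ in $\T$, then $\Gamma^\Ku \vdash t^\Ku : A^\Ku$ in $\T^\Ku$.
\end{theorem}

\begin{proof}
Replacing constants by closed terms commutes with the term constructors and with substitution, hence with $\beta$-reduction. The rules of $\R_\HOL$ are left unchanged, and a rule of $\R_\T$ gives $\ell^\Ku \equiv_\beta \lfloor \ell^\Ku \rfloor \lra r^\Ku$. So the translation preserves conversion, and it sends each instance of a typing rule to an instance of the same rule, except for \textsc{Const} on a replaced constant $c : A$. In that case $\vdash c^\Ku : A^\Ku$ holds, directly for $\Prf$ and $\forall$, and by Proposition~\ref{prop_rules} otherwise, and we weaken it to $\Gamma^\Ku$. The result follows by induction on the derivation.
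\end{proof}

The derivation need not be stratified. Only the types of the closed terms $c^i$ matter, so the proof also covers the terms chosen in~\cite{klp}.

\subsection{From Intuitionistic to Classical Proofs}

For translated formulas to belong to $\kappa_3$, the redexes $\Prf^\Ku~P$ have to be read in their contracted form $\Prf~(\neg\neg P)$, as in~\cite[Example~2]{klp}. We do so from now on.

\begin{definition}[Kuroda equivalence {\cite[Definition~6]{klp}}]
The Kuroda equivalence holds in $\T$ when $\Prf~((t~u_1 \ldots u_n)^\Ku \eqi t~u_1 \ldots u_n)$ is inhabited in $\Gamma$, for every context $\Gamma$, every variable or constant $t$ with $\Gamma \vdash t : T_1 \ra \cdots \ra T_n \ra \Prop$, and all $u_j$ with $\Gamma \vdash u_j : T_j$.
\end{definition}

We use a single instance, in which $t$ is a variable $X$ of type $Q \ra \Prop$, which is in $\kappa_2$, and $u_1$ is $\forall$. Abstracting over $X$ gives a closed term of $\T$:
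\begin{equation}
\label{eq_leibniz}
e : \Pi X : Q \ra \Prop.~\Prf~(X~\forall^\Ku \eqi X~\forall).
\end{equation}

\begin{definition}[Erasure]
Erasure is the least reflexive relation $\er$ that is compatible with the term constructors and satisfies
\begin{align*}
\Prf~(\neg\neg P) &\er \Prf~P' && \text{if } P \er P', \\
\lfloor \forall^\Ku~u_1 \ldots u_n \rfloor &\er \forall~u_1' \ldots u_n' && \text{if } 0 \le n \le 2 \text{ and } u_j \er u_j' \text{ for all } j.
\end{align*}
\end{definition}

Erasure can undo the translation in one part of a formula and leave the rest alone. Let $A$ be a formula that is well formed by a stratified derivation. For any term with a hole $C$, term $u$ and substitution $\theta$,
\begin{equation}
\label{eq_undo}
A = C[u^\Ku\theta] \quad\text{or}\quad A = C[\lfloor u^\Ku \rfloor\theta] \qquad\text{implies}\qquad A \er C[u\theta].
\end{equation}
Indeed, $u$ contains no deduction constant, by (S2) and because every $c^i$ contains $\mathsf{neg_i}$. Each $\Prf$ in $u$ is applied, by Lemma~\ref{lem_strat}(b). So every change made to $u$ is undone by one of the two clauses.

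We write $A \sim_\Gamma B$ when, in $\T$ and in the context $\Gamma$, the types $A$ and $B$ are well formed and both $A \ra B$ and $B \ra A$ are inhabited.

\begin{lemma}[Erasure]
\label{lem_erase}
Assume~\eqref{eq_leibniz}. Let $A$ be a formula such that $\Gamma \vdash A : \Type$ has a stratified derivation in $\T$. If $A \er B$, then $A \sim_\Gamma B$.
\end{lemma}

\begin{proof}
The relation $\sim$ is preserved by $\ra$, by composing on both sides, and by $\Pi x : D$, by working pointwise. A domain $D \in \kappa_1 \cup \kappa_2$ contains nothing to erase, by (S2). So we may assume that $A$ is an atom. Moreover, $\Prf~(\neg\neg P') \sim_\Gamma \Prf~P'$ for any proposition $P'$, by $\mathsf{pem}$. It remains to prove $\Prf~P \sim_\Gamma \Prf~P'$ when $P \er P'$. By Lemma~\ref{lem_strat}(b), only quantifiers are erased in $P$.

Let $P^\circ$ be the result of performing the same erasures, but writing a fresh variable $q : Q$ instead of the resulting $\forall$. Then
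\[ P^\circ[q \leftarrow \forall^\Ku] \equiv_\beta P \qquad\text{and}\qquad P^\circ[q \leftarrow \forall] = P'. \]
Hence, provided that $\Gamma, q : Q \vdash P^\circ : \Prop$, the proposition $P'$ is well formed and $e~(\lambda q : Q.~P^\circ)$ proves $P \eqi P'$, as required.

To type $P^\circ$, we replay the derivation for $P$ with the same types. These types contain no $\forall$, by (S2). Thus no annotation is modified and no modified argument is substituted into a type, so \textsc{Abs}, \textsc{App} and \textsc{Conv} apply as before. At the erased quantifiers, we use inversion and the uniqueness of types in $\T$. The terms $\forall^\Ku$ and $q$ have the same type. If $\lfloor \forall^\Ku~a \rfloor$ is well typed, then $a : \Set$, and $q~a$ has the same type. If $\forall~a~(\lambda z : \El~a.~\neg\neg (p~z))$ is well typed, then $a : \Set$ and $p : \El~a \ra \Prop$, where $z$ is dropped by Lemma~\ref{lem_strat}(c). So $q~a~p^\circ$ has type $\Prop$ too.
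\end{proof}

We can now read a derivation of $\T^\Ku$ directly in $\T$.

\begin{theorem}[Converse]
\label{thm_back}
Let $\T$ be a classical theory encoded in higher-order logic that satisfies the Kuroda equivalence, or just its instance~\eqref{eq_leibniz}, and let $A \in \kappa_3$. If $\Gamma^\Ku \vdash t : A^\Ku$ has a stratified derivation in $\T^\Ku$, then $\Gamma \vdash t' : A$ in $\T$ for some term $t'$.
\end{theorem}

\begin{proof}
The subderivation of a syntactic judgment is already a derivation of $\T$. Indeed, by Lemma~\ref{lem_strat}(a) and (S2), the types of its judgments contain no $\Prf$, no $\forall$ and no deduction constant. So the constant declarations and the rewrite rules that it uses were left unchanged by the translation.

Next, for each proof judgment $\Delta \vdash u : B$ of the derivation, we show by induction that the same $B$ is inhabited in the same $\Delta$ in $\T$.
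\begin{itemize}
\item \underline{\textsc{Var}, \textsc{Abs}, \textsc{App}}: We apply the same rule to the syntactic premises and to the inhabitants given by induction. No type depends on a proof, so the resulting type is still $B$.

\item \underline{\textsc{Const}}: The constants of $\Sigma_\HOL^i$ belong to $\T$. Otherwise $B = E^\Ku$ with $c : E \in \Sigma_\T$, and $B \sim_\Delta E$ by~\eqref{eq_undo}, Lemma~\ref{lem_erase} and weakening.

\item \underline{\textsc{Conv}}: A conversion by $\beta$ and $\R_\HOL$ is valid in $\T$. Otherwise the two formulas are $C[\lfloor \ell^\Ku \rfloor\theta]$ and $C[r^\Ku\theta]$, with $\ell \lra r \in \R_\T$. By Lemma~\ref{lem_strat}(d) and the first paragraph, both are well formed by stratified derivations of $\T$. Then~\eqref{eq_undo} and Lemma~\ref{lem_erase} give, in $\T$,
\[ C[\lfloor \ell^\Ku \rfloor\theta] \;\sim_\Delta\; C[\ell\theta] \;\equiv_{\beta\R}\; C[r\theta] \;\sim_\Delta\; C[r^\Ku\theta]. \]
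All four types are well formed, so if one end is inhabited then so is the other.
\end{itemize}
Thus $A^\Ku$ is inhabited in $\Gamma^\Ku$ in $\T$, and so is its erasure $A$. Finally, $\Gamma^\Ku$ differs from $\Gamma$ only in the declarations $x : B^\Ku$ of formulas. We treat them from last to first. Lemma~\ref{lem_erase} gives $f : B \ra B^\Ku$ in the preceding context, so we declare $y : B$ and substitute $f~y$ for $x$. This changes no type, by (S2). Up to renaming, we end with an inhabitant of $A$ in $\Gamma$.
\end{proof}

The following example is not part of the proof. It explains why (S3) has to be a hypothesis.

\begin{example}[A conversion that leaves the grammars]
\label{ex_counter}
Suppose that derivations were only required to satisfy (S1) and (S2). Let $\Sigma_\T$ declare $\alpha, \gamma : \Prop$, a family $F : Q \ra \Type$, and a constant $e$ as in~\eqref{eq_leibniz}. Let $\R_\T$ consist of
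\[ \Prf~\alpha \lra F~\forall \qquad\qquad \Prf~\gamma \lra F~(\lambda a : \Set.~\forall~a). \]
The rules of $\T$ and those of $\T^\Ku$ are orthogonal and preserve types. The Kuroda equivalence holds: apply $e$ to the given proposition, with all its occurrences of $\forall$ abstracted. Since $\lambda a : \Set.~\forall^\Ku~a$ reduces to $\forall^\Ku$ by $\beta$, the formulas $\Prf~(\neg\neg\alpha)$ and $\Prf~(\neg\neg\gamma)$ are convertible in $\T^\Ku$. So the identity proves the translation of $A \coloneqq \Prf~\alpha \ra \Prf~\gamma$, by a derivation that satisfies (S1) and (S2).

No such derivation proves $A$ in $\T$. The grammars do not produce $F$, so it would convert only between types without $F$. By confluence, each conversion is a pair of reductions, in which $F$ occurs only within the two right-hand sides above. These are distinct closed normal terms. Folding them back into $\Prf~\alpha$ and $\Prf~\gamma$ gives a conversion that does not use $\R_\T$. But without $\R_\T$, the formula $A$ fails in the two-valued set-theoretic model where $\alpha$ is true and $\gamma$ is false. This model validates $e$, as it gives $\forall^\Ku$ and $\forall$ the same value.
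\end{example}

\section{Conclusion}

The embedding rests on the term $\st_P$, with which each regular rule proves its own translation. The converse, for stratified derivations, rests on the Leibniz equality of $\forall^\Ku$ and $\forall$, with which a translated rewrite step is replaced by the original one. The terms of Proposition~\ref{prop_rules} are given in full, but we have not run them through a type checker.

\paragraph{Future work.} Example~\ref{ex_counter} uses a type family to which Leibniz equality does not apply. It would be interesting to know which transport principles for such families restore the converse without (S3).

\paragraph{Related work.} The translation and both theorems are due to Traversi\'e~\cite{klp}, and our induction in Theorem~\ref{thm_back} has the same outline as his Lemma~8. The induction in Theorem~\ref{thm_embed} is the standard one for theory morphisms, developed in general by Traversi\'e and Rabe~\cite{morphisms}; their theorem takes the images of the constants, here the terms $c^i$, as its input. Discharging finitely many classical hypotheses under a negation is a known way to prove Glivenko's theorem; see Esp\'indola~\cite{espindola} for a short proof in this spirit. We apply it to each rule rather than to a whole proof, which is what produces closed terms $c^i$. Brown and Rizkallah~\cite{br} also derive Kuroda's theorem from Glivenko's, in simple type theory. The equality of $\forall^\Ku$ and $\forall$ appears in~\cite[Lemma~1]{khol}, as a consequence of functional and propositional extensionality. What we add is that it is already an instance of the Kuroda equivalence, and that it suffices alone, including for rewrite rules. Replacing conversions by explicit transports is studied more generally by Blot, Dowek, Traversi\'e and Winterhalter~\cite{axioms}.

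\end{document}
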